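# A SHORT PROOF OF EXACT SUPPORT RECOVERY VIA ORTHOGONAL MATCHING PURSUIT

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Liao, Xie, Yang and Wang on support recovery by orthogonal matching pursuit (OMP) under the condition $\delta_k+\sqrt k\,\theta_{1,k}<1$. One chain of inequalities shows that the algorithm selects a new correct index and does not stop early. The proof needs no auxiliary lemma, and it lowers the required magnitude of the nonzero entries. The sharpness of the condition, its computable version and the case of $\ell_\infty$ bounded noise follow in a few lines each.

*Mathematics subject classification:* 94A12, 65J22, 15A29.

*Key words:* Compressed sensing, Support recovery, Restricted isometry constant, Restricted orthogonality constant, Orthogonal matching pursuit.

## 1. Introduction

A basic task in compressed sensing is to locate the nonzero entries of a vector $\beta\in\mathbb R^n$ from measurements

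$$y=\Phi\beta+\epsilon. \tag{1.1}$$

Here $\epsilon\in\mathbb R^m$ is noise, and $\Phi=(\phi_1,\dots,\phi_n)\in\mathbb R^{m\times n}$ is a given matrix whose columns always have unit $\ell_2$ norm. A vector is *$k$-sparse* if its support has at most $k$ elements. The guarantees discussed below involve two constants of Candès and Tao [3].

**Definition 1.1.** *The restricted isometry constant $\delta_k$ is the least non-negative number for which every $k$-sparse $x$ satisfies*

$$(1-\delta_k)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta_k)\|x\|_2^2 .$$

**Definition 1.2.** *The restricted orthogonality constant $\theta_{s,t}$ is the least non-negative number for which*

$$|\langle\Phi x,\Phi z\rangle|\le\theta_{s,t}\|x\|_2\|z\|_2$$

*whenever $x$ is $s$-sparse, $z$ is $t$-sparse and their supports are disjoint. In particular, $\theta_{1,0}=0$.*

In terms of the mutual coherence $\mu=\theta_{1,1}$, Tropp [10] proved that OMP recovers all $k$-sparse signals from exact data if $\mu<1/(2k-1)$, and Cai and Wang [1] treated bounded noise. In terms of the restricted isometry constant, Maleh [7] and Mo and Shen [9] gave the condition $\delta_{k+1}<1/(1+\sqrt k)$. Mo [8] relaxed it to $\delta_{k+1}<1/\sqrt{k+1}$, and Wen et al. [11] extended his result to noisy data.

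Liao, Xie, Yang and Wang [6] worked with the condition

$$\delta_k+\sqrt k\,\theta_{1,k}<1. \tag{1.2}$$

Their main theorem [6, Theorem 4.1] states that if (1.2) holds, $\beta$ is $k$-sparse, $\|\epsilon\|_2\le\eta$ and

$$|\beta(j)|>\frac{(1+\sqrt{1+\delta_k})\,\eta}{1-\delta_k-\sqrt k\,\theta_{1,k}}\qquad(j\in\operatorname{supp}(\beta)), \tag{1.3}$$

then OMP, stopped once the residual has norm at most $\eta$, returns exactly $\operatorname{supp}(\beta)$. They also showed that (1.2) is sharp.

The closest earlier work, and the simplest earlier argument known to us, is that of Yang and de Hoog [12, Theorem III.1], whose "global 2-coherence" equals $\theta_{1,k}$. They obtained correct selection with $2\eta$ as the numerator in (1.3), although their written proof does not examine the stopping rule. To our recollection, (1.2) was also used for noisy support recovery by Dan and Wang [5], whose proof we have not been able to consult.

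In this paper we prove the theorem of [6], stopping rule included, with the smaller numerator

$$(1+\sqrt{1-\delta_k})\,\eta\ \le\ 2\eta\ \le\ (1+\sqrt{1+\delta_k})\,\eta .$$

The idea is to treat the noise as a relative error. At every correct index not yet selected, the current error $h$ agrees with $\beta$, so $\eta$ is at most a fixed small multiple of $|h(j)|$. Every noise term is then bounded by a quadratic expression in $h$, and the usual noiseless computation goes through. That computation expands $\|\Phi h\|_2^2$ as a weighted sum of correlations. It is standard; see [8, Lemma II.2], [13, Lemma B.1] and, in the form of a contradiction, Chang and Wu [4, proof of Theorem 2.2]. Remark 4.1 lists the steps of the earlier proofs that become unnecessary.

Section 2 fixes notation, Section 3 recalls the algorithm, and Section 4 contains the recovery theorems and their proofs.

## 2. Notations and Preliminaries

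We fix $1\le k\le n$ and write

$$S=\operatorname{supp}(\beta),\qquad \delta=\delta_k,\qquad \theta=\theta_{1,k}.$$

The $j$th coordinate vector is $e_j$, and the noise level is $\eta\ge0$.

The following lemma is not used for the main theorem. It serves only for the sharpness example and the computable condition. It appears in [12, Lemma II.2], where it is derived from Gershgorin's theorem; we give a direct proof.

**Lemma 2.1.** $\delta_k\le\sqrt{k-1}\,\theta_{1,k-1}$.

*Proof.* Let $x\neq0$ have support $\Gamma$ with $|\Gamma|\le k$, and put $x^{(j)}=x-x(j)e_j$ for $j\in\Gamma$. Since the columns are unit vectors, Definition 1.2 and the Cauchy–Schwarz inequality give

$$\Big|\|\Phi x\|_2^2-\|x\|_2^2\Big|=\Big|\sum_{j\in\Gamma}x(j)\langle\phi_j,\Phi x^{(j)}\rangle\Big|\le\theta_{1,k-1}\|x\|_2\Big(\sum_{j\in\Gamma}\|x^{(j)}\|_2^2\Big)^{1/2}.$$

The last sum equals $(|\Gamma|-1)\|x\|_2^2\le(k-1)\|x\|_2^2$. $\square$

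## 3. The OMP Algorithm

**OMP algorithm.**

*Step 1.* Set $i=0$, $\Lambda_0=\emptyset$, $\beta_0=0$ and $r_0=y$.

*Step 2.* If $r_i$ meets the stopping rule, return $\Lambda_i$ and $\beta_i$.

*Step 3.* Choose any $j$ maximizing $|\langle\phi_j,r_i\rangle|$, and set $\Lambda_{i+1}=\Lambda_i\cup\{j\}$.

*Step 4.* Let $\beta_{i+1}$ minimize $\|y-\Phi x\|_2$ over all $x$ supported in $\Lambda_{i+1}$, and set $r_{i+1}=y-\Phi\beta_{i+1}$.

*Step 5.* Increase $i$ by one and go to Step 2.

The normal equations for Step 4 read

$$\langle\phi_j,r_i\rangle=0\qquad(j\in\Lambda_i). \tag{3.1}$$

In [6] the stopping rule is first tested at $i=1$. We test it at $i=0$ as well, so as to include $\beta=0$. For $\beta\ne0$, the proofs below show that the rule is not met at $i=0$, so the two versions coincide.

## 4. Recovery of Sparse Signals with OMP

### 4.1. $\ell_2$ Bounded noise

#### 4.1.1. A sharp condition

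Since (1.3) implies (4.1), the next theorem contains [6, Theorem 4.1].

**Theorem 4.1.** *In the model (1.1), let $\beta$ be $k$-sparse and $\|\epsilon\|_2\le\eta$. Assume that $\delta+\sqrt k\,\theta<1$ and*

$$|\beta(j)|>\frac{(1+\sqrt{1-\delta})\,\eta}{1-\delta-\sqrt k\,\theta}\qquad(j\in S). \tag{4.1}$$

*Then OMP with the stopping rule $\|r_i\|_2\le\eta$ performs exactly $|S|$ iterations and returns $S$.*

*Proof.* Suppose that $\Lambda_i\subsetneq S$, and put

$$T=S\setminus\Lambda_i,\qquad h=\beta-\beta_i,\qquad \tau=\eta\big/\min_{j\in S}|\beta(j)| .$$

Then $r_i=\Phi h+\epsilon$. The vector $h$ is supported in $S$ and agrees with $\beta$ on $T\neq\emptyset$. Hence $\|\Phi h\|_2\ge\sqrt{1-\delta}\,\|h\|_2>0$ and

$$\eta\le\tau|h(j)|\le\tau\|h\|_2\qquad(j\in T). \tag{4.2}$$

We claim that

$$\|\Phi^Tr_i\|_\infty>\theta\|h\|_2+\eta. \tag{4.3}$$

If not, then (3.1), (4.2), the bound $\|h\|_1\le\sqrt k\|h\|_2$ and Definition 1.1 give, in this order,

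$$
\begin{aligned}
\|\Phi h\|_2^2&=\sum_{j\in T}h(j)\langle\phi_j,r_i\rangle-\langle\Phi h,\epsilon\rangle\\
&\le\sum_{j\in T}|h(j)|\big(\theta\|h\|_2+\tau|h(j)|\big)+\tau\|h\|_2\|\Phi h\|_2\\
&\le(\sqrt k\,\theta+\tau)\|h\|_2^2+\tau\|h\|_2\|\Phi h\|_2\\
&\le\frac{\sqrt k\,\theta+(1+\sqrt{1-\delta})\,\tau}{1-\delta}\,\|\Phi h\|_2^2 .
\end{aligned}\tag{4.4}
$$

Condition (4.1) says precisely that the last fraction is less than $1$. This contradiction proves (4.3).

By (4.3), $\|r_i\|_2\ge\|\Phi^Tr_i\|_\infty>\eta$, so the algorithm continues. The correlation $|\langle\phi_j,r_i\rangle|$ is zero for $j\in\Lambda_i$, while for $j\notin S$ it is at most

$$|\langle\phi_j,\Phi h\rangle|+|\langle\phi_j,\epsilon\rangle|\le\theta\|h\|_2+\eta. \tag{4.5}$$

So, by (4.3) again, the next index lies in $T$.

By induction, the algorithm reaches $\Lambda_{|S|}=S$. Then $\beta$ is admissible in the least squares problem, so $\|r_{|S|}\|_2\le\|y-\Phi\beta\|_2\le\eta$ and the algorithm stops. $\square$

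**Remark 4.1.** The representation $r_i=\Phi h+\epsilon$ and the bound (4.5) are taken from earlier analyses [6, 7]. What is saved is the following.

- The proof in [6] estimates $\|\Phi_S^Tr_i\|_2$ through both extreme eigenvalues of $\Phi_S^T\Phi_S$, where $\Phi_S$ consists of the columns indexed by $S$. It then makes a second estimate to exclude early stopping, and a further reduction for $|S|<k$. Here (4.3) settles both selection and continuation, for every $|S|\le k$, using only the lower isometry bound.
- The proof in [12] projects the signal and the noise separately, rewrites the projected signal as the image of a new sparse vector, and applies a correlation lemma to that vector. Here we work with the actual error and the actual noise, so this reduction and the lemma are not needed.
- Both proofs count the missing indexes at each iteration and cancel a factor $\sqrt{k-i}$ between two estimates. The coordinatewise bound (4.2) replaces this count.

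**Corollary 4.1.** *If $\epsilon=0$ and $\delta+\sqrt k\,\theta<1$, then OMP recovers every $k$-sparse signal in at most $k$ iterations.*

*Proof.* Theorem 4.1 with $\eta=0$ gives $\Phi(\beta-\beta_{|S|})=0$, where $\beta-\beta_{|S|}$ is supported in $S$. Since $\delta<1$, this vector is zero. $\square$

The next result is the sharpness statement of [6, Theorem 4.2 and Remark 4.5]. We use the same example, the regular simplex; see also [2] for the mutual coherence. Corollary 4.1 spares us the computation of its eigenvalues.

**Theorem 4.2.** *For every $k\ge1$ there are a matrix $\Phi$ with unit columns and distinct $k$-sparse vectors $u,v$ such that $\Phi u=\Phi v$ and*

$$\delta_k+\sqrt k\,\theta_{1,k}=\sqrt{k-1}\,\theta_{1,k-1}+\sqrt k\,\theta_{1,k}=1 .$$

*For this matrix, no method recovers all $k$-sparse signals.*

*Proof.* Let $e=(1,\dots,1)^T\in\mathbb R^{2k}$ and

$$\phi_j=\sqrt{\frac{2k}{2k-1}}\Big(e_j-\frac{e}{2k}\Big)\qquad(1\le j\le2k),$$

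regarded as vectors in $e^\perp\cong\mathbb R^{2k-1}$. These unit vectors sum to zero, so $u=e_1+\dots+e_k$ and $v=u-e$ satisfy $\Phi u=\Phi v$. Distinct columns have inner product $-1/(2k-1)$, so $\theta_{1,s}\le\sqrt s/(2k-1)$ by the Cauchy–Schwarz inequality. Since OMP cannot recover both $u$ and $v$, Corollary 4.1 and Lemma 2.1 yield

$$1\le\delta_k+\sqrt k\,\theta_{1,k}\le\sqrt{k-1}\,\theta_{1,k-1}+\sqrt k\,\theta_{1,k}\le\frac{k-1}{2k-1}+\frac{k}{2k-1}=1.\qquad\square$$

#### 4.1.2. A computable condition

By the Cauchy–Schwarz inequality and its equality case, $\theta_{1,s}$ is the largest $\ell_2$ norm of at most $s$ off-diagonal entries from one row of $\Phi^T\Phi$, as noted in [6, Proposition 2.1]. Hence

$$\gamma=1-\sqrt{k-1}\,\theta_{1,k-1}-\sqrt k\,\theta_{1,k}$$

can be computed by sorting the rows of that matrix. The following is [6, Theorem 4.3], which is proved there by a separate argument based on Tropp's exact recovery condition.

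**Theorem 4.3.** *In the model (1.1), let $\beta$ be $k$-sparse and $\|\epsilon\|_2\le\eta$. If $\gamma>0$ and $|\beta(j)|>2\eta/\gamma$ for all $j\in S$, then OMP with the stopping rule $\|r_i\|_2\le\eta$ returns $S$.*

*Proof.* Lemma 2.1 gives $1-\delta-\sqrt k\,\theta\ge\gamma>0$, and $1+\sqrt{1-\delta}\le2$. So Theorem 4.1 applies. $\square$

### 4.2. $\ell_\infty$ Bounded noise

For this type of noise, only one term in (4.4) has to be estimated differently.

**Theorem 4.4.** *In the model (1.1), let $\beta$ be $k$-sparse and $\|\Phi^T\epsilon\|_\infty\le\eta$. Assume that $\delta+\sqrt k\,\theta<1$ and*

$$|\beta(j)|>\frac{(1+\sqrt k)\,\eta}{1-\delta-\sqrt k\,\theta}\qquad(j\in S). \tag{4.6}$$

*Then OMP with the stopping rule $\|\Phi^Tr_i\|_\infty\le\eta$ selects the elements of $S$ in its first $|S|$ iterations, and returns a set containing $S$.*

*Proof.* Suppose that $\Lambda_i\subsetneq S$, and keep the notation of the proof of Theorem 4.1. By (4.2),

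$$|\langle\Phi h,\epsilon\rangle|\le\eta\|h\|_1\le\sqrt k\,\tau\|h\|_2^2 .$$

If (4.3) failed, using this bound in (4.4) would give

$$(1-\delta)\|h\|_2^2\le\|\Phi h\|_2^2\le\big(\sqrt k\,\theta+(1+\sqrt k)\,\tau\big)\|h\|_2^2,$$

contrary to (4.6). Thus (4.3) holds and the algorithm continues. Since (4.5) remains valid, the next index lies in $T$, and induction gives $\Lambda_{|S|}=S$. Any further iteration selects an index with nonzero correlation, which is new by (3.1). Hence the algorithm terminates. $\square$

**Remark 4.2.** Theorem 4.4 of [6] obtains a set containing $S$ (see Remark 4.6 there) under the hypotheses $\gamma>0$ and $|\beta(j)|>2\sqrt k\,\eta/\gamma$ for $j\in S$. By Lemma 2.1 and $1+\sqrt k\le2\sqrt k$, these imply the hypotheses above. The numerator $(1+\sqrt k)\eta$ already occurs in [4, Theorem 3.2], under a condition on $\delta_{k+1}$, and in [6, (4.19)].
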